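\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sm}{\smallsetminus}
\DeclareMathOperator{\CF}{CF}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\lk}{lk}

\title{Polynomial-Time Signatures for Max-Intersection-Complete and Block-Complete Neural Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We characterize max-intersection-complete neural codes by a divisibility condition on the canonical form of the neural ideal. Unlike the criterion of Ruys de Perez, Matusevich, and Shiu, it involves no associated primes, and it can be checked in polynomial time from the canonical form alone. We extend the test to a strictly larger family, the \emph{block-complete} codes, and prove that these codes are both open and closed convex. For codes that contain the empty codeword and whose blocks have at most three facets each, the extended test decides convexity.
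\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A \emph{neural code} is a family $C$ of subsets of $[n]=\{1,\dots,n\}$, and it is \emph{convex} if it records the regions cut out by $n$ convex sets, all open or all closed. The standard sufficient condition for convexity is that $C$ be \emph{max-intersection-complete}, meaning that every intersection of maximal codewords is a codeword~\cite{CGIK}. Curto et al.~\cite{signatures} asked how to detect this property from the neural ideal $J_C$.

Ruys de Perez, Matusevich, and Shiu gave an answer~\cite[Theorem~1.1]{RMS}. Their criterion asks that each non-monomial $\phi$ in the canonical form $\CF(J_C)$ have a factor $1-x_i$ such that $\phi$ lies in all associated primes of the Stanley--Reisner ideal $I(\Delta(C))$ that contain $x_i$. There is one associated prime for each maximal codeword, and their number can be exponential in the size of $\CF(J_C)$.

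We strengthen this result in two ways. First, we remove the primes. Write $x_\sigma=\prod_{i\in\sigma}x_i$.

\begin{theorem}\label{thm:main}
A code $C$ on $n$ neurons is max-intersection-complete if and only if each non-monomial $x_\sigma\prod_{j\in\tau}(1-x_j)$ in $\CF(J_C)$ has an index $i\in\tau$ with the following property:
\begin{quote}
whenever $\mu\in\CF(J_C)$ is a monomial divisible by $x_i$, some monomial in $\CF(J_C)$ divides $x_\sigma\mu/x_i$.
\end{quote}
Given only $\CF(J_C)$, this can be checked in time $O(nN^3)$, where $N=|\CF(J_C)|$.
\end{theorem}

Second, we obtain a signature for a larger family of convex codes. Cutting the simplicial complex $\Delta(C)$ along separating faces breaks it into \emph{blocks}. We call $C$ \emph{block-complete} if it contains the intersections of two or more facets of a single block, together with certain separating faces (Definition~\ref{def:blocks}). Let $\kappa(C)$ be the largest number of facets in a block. It is at most the number of maximal codewords.

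\begin{theorem}\label{thm:main2}
Let $C$ be a code on $n$ neurons.
\begin{enumerate}[(i)]
\item If $C$ is max-intersection-complete, then it is block-complete. The converse is false.
\item Given only $\CF(J_C)$, block-completeness can be decided in time polynomial in $n$ and $|\CF(J_C)|$, by the signature in Theorem~\ref{thm:block-signature}.
\item If $C$ is block-complete, then it is both open and closed convex in dimension $\max\{2,\kappa(C)-1\}$.
\item If $\emptyset\in C$ and $\kappa(C)\le3$, then $C$ is open convex if and only if it is closed convex, if and only if it is block-complete.
\end{enumerate}
\end{theorem}

The algorithm of~\cite{RMS} takes the maximal codewords as additional input. On the family of codes analyzed in~\cite[Section~6]{RMS}, its running time is bounded there by $O(n^{5+\log_2n})$. That family has $N\le n$, so Theorem~\ref{thm:main} gives $O(n^4)$. We also show that the form of the input matters: both recognition problems are coNP-hard if $J_C$ is given by arbitrary pseudomonomial generators, or by its primary decomposition (Proposition~\ref{prop:hard}).

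Theorem~\ref{thm:main} combines the main idea of~\cite{RMS}, that one intersection of facets per pseudomonomial suffices, with a formula for that intersection in terms of nonfaces. The formula is a relative version of the standard fact that a vertex of a hypergraph lies in a minimal transversal exactly when it lies in a minimal edge (see~\cite{Berge}). The geometric step in Theorem~\ref{thm:main2} glues two realizations along a face without raising the dimension.

The closest earlier results are as follows. The canonical form is known to detect intersection-completeness~\cite{signatures}, to contain the canonical form of the intersection completion~\cite{GKS}, and to allow polynomial-time recognition of inductively pierced codes~\cite{CJYZ}. Cruz et al.~\cite{CGIK} realize a max-intersection-complete code with $k$ maximal codewords in dimension $\max\{2,k-1\}$. Part~(iii) extends their theorem, and we use their construction for a single block as well as their method of adding codewords. Parts~(iii) and~(iv) extend the theorem of Johnston, Shiu, and Spinner~\cite{JSS} from three maximal codewords in total to three facets per block. Many codes with four maximal codewords are classified in~\cite{ACFIPS}; we do not recover that classification. A different gluing operation, which places one code inside a single region of another, appears in~\cite{wheels}. Our blocks are a simplicial version of the atoms in the clique separator decomposition of a graph~\cite{Leimer,Tarjan}, and are closely related to the hinges of a hypergraph~\cite{GJC}.

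\subsection*{Outline}
After the preliminaries in Section~\ref{sec:background}, we state our results in full and derive the two signatures in Section~\ref{sec:results}. The supporting combinatorics is in Section~\ref{sec:combinatorics} and the geometry is in Section~\ref{sec:geometry}. Section~\ref{sec:computation} treats running times and hardness.

\section{Background}\label{sec:background}

We identify subsets of $[n]$ with points of $\{0,1\}^n$, and abbreviate $\{1,2,3\}$ as $123$. The complex $\Delta(C)$ consists of all subsets of codewords, so its facets are the maximal codewords. For a complex $\Delta$, a set $W$, and a face $\sigma$, we put
\[
\Delta|_W=\{\omega\in\Delta\mid\omega\subseteq W\},\qquad
\lk_\Delta\sigma=\{\omega\mid\omega\cap\sigma=\emptyset,\ \omega\cup\sigma\in\Delta\}.
\]

\noindent\textbf{Convention.} Codes are nonempty. An intersection of facets involves at least one facet, and it may be the empty set.

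\subsection{Neural ideals}
We follow~\cite{neuralring}. A \emph{pseudomonomial} is a polynomial
\[
\phi_{\sigma,\tau}=x_\sigma\prod_{j\in\tau}(1-x_j)\in\mathbb{F}_2[x_1,\dots,x_n],\qquad\sigma\cap\tau=\emptyset.
\]
It is nonzero at $c\subseteq[n]$ exactly when $\sigma\subseteq c$ and $\tau\cap c=\emptyset$. The \emph{neural ideal} is $J_C=\langle\phi_{c,[n]\sm c}\mid c\notin C\rangle$, and its zero set is $C$. Its \emph{canonical form} $\CF(J_C)$ consists of the pseudomonomials in $J_C$ that are minimal under divisibility. The \emph{Stanley--Reisner ideal} of $\Delta$ is $I(\Delta)=\langle x_\rho\mid\rho\notin\Delta\rangle$. A monomial belongs to it exactly when its support is a nonface.

\begin{definition}
A set $G$ of pseudomonomials is \emph{admissible} for $C$ if its zero set is $C$ and the monomials in $G$ generate $I(\Delta(C))$.
\end{definition}

The canonical form generates $J_C$, and its monomials generate $I(\Delta(C))$~\cite{neuralring}. So it is admissible. Our signatures hold for every admissible set.

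\begin{example}\label{ex:1}
Let $C=\{\emptyset,12,13,23,123,234,135,126\}$. The monomials in $\CF(J_C)$ are $x_1x_4$, $x_2x_5$, $x_3x_6$, $x_4x_5$, $x_4x_6$, and $x_5x_6$. One of the non-monomials is $x_1(1-x_2)(1-x_3)$.
\end{example}

\subsection{Convexity and local obstructions}
Given sets $U_1,\dots,U_n\subseteq X\subseteq\bbR^d$, the codeword at $p\in X$ is $c(p)=\{i\mid p\in U_i\}$. The sets \emph{realize} the code $\{c(p)\mid p\in X\}$. As in~\cite{CGIK}, a code is \emph{open convex} (or \emph{closed convex}) in dimension $d$ if it has such a realization with all $U_i$ convex and open (or closed). In our constructions $X$ is a ball. If the code contains $\emptyset$, one may replace $X$ by $\bbR^d$.

A \emph{local obstruction} of $C$ is a nonempty face $\sigma\in\Delta(C)\sm C$ whose link in $\Delta(C)$ is not contractible. A code with a local obstruction is neither open nor closed convex~\cite[Proposition~2.6]{CGIK}. We also use the nerve lemma: a complex with at least one vertex is homotopy equivalent to the nerve of its facets.

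\section{Main results}\label{sec:results}

We begin with the two constructions used in the signatures. The first uses only the monomials of an admissible set.

\begin{definition}\label{def:closure}
Let $G$ be admissible for $C$, and let $\Delta=\Delta(C)$. For $W\subseteq[n]$ and $\sigma\in\Delta|_W$, the \emph{closure} of $\sigma$ in $W$ is
\[
\cl_W(\sigma)=\{i\in W\mid x_\sigma x_\rho/x_i\in I(\Delta)\text{ for all }x_\rho\in G\text{ with }i\in\rho\subseteq W\}.
\]
\end{definition}

\begin{definition}\label{def:blocks}
Let $\Delta$ be a complex, let $V$ be the union of its faces, and let $\Gamma$ be the graph on $V$ formed by its edges.
\begin{enumerate}[(1)]
\item A \emph{splitting} of $W\subseteq V$ is a partition $W=A\sqcup S\sqcup B$ such that $A,B\ne\emptyset$, the set $S$ is a (possibly empty) face, and no edge joins $A$ to $B$. Its \emph{sides} are $A\cup S$ and $B\cup S$.
\item A \emph{block} is a subset $W\subseteq V$ that is maximal among those with no splitting. The \emph{facets of the block} are the facets of $\Delta|_W$. We write $\kappa(\Delta)$ for the largest number of facets of a block.
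\item A \emph{block intersection} is an intersection of two or more distinct facets of one block.
\item A face $S$ is a \emph{cut face} if there are vertices $u,v$ in different components of $\Gamma-S$ such that $S\cup\{u\}$ and $S\cup\{v\}$ are faces.
\end{enumerate}
Let $E(\Delta)$ consist of the facets of $\Delta$, the block intersections, and the cut faces. A code $C$ is \emph{block-complete} if $E(\Delta(C))\subseteq C$. We put $\kappa(C)=\kappa(\Delta(C))$.
\end{definition}

\begin{example}[Example~\ref{ex:1}, continued]\label{ex:2}
Our code is the case $r=3$ of the following family. For $r\ge3$ and $j\in[r]$, put $S_j=[r]\sm\{j\}$ and $M_j=S_j\cup\{r+j\}$, and let
\[
C_r=\{\emptyset,\ [r],\ S_1,\dots,S_r,\ M_1,\dots,M_r\}.
\]
The face $S_j$ separates $r+j$ from the remaining vertices. So the blocks are the facets $[r],M_1,\dots,M_r$, and $\kappa(C_r)=1$. There are no block intersections, and the cut faces are $S_1,\dots,S_r$. Hence $C_r$ is block-complete. However, every subset of $[r]$ is an intersection of maximal codewords, and $C_r$ omits $2^r-r-2$ of these subsets.
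\end{example}

\begin{proposition}[Intersections of facets]\label{prop:facets}
Let $G$ be admissible for $C$, and let $\Delta=\Delta(C)$.
\begin{enumerate}[(a)]
\item For $W\subseteq[n]$ and $\sigma\in\Delta|_W$, the set $\cl_W(\sigma)$ is the intersection of all facets of $\Delta|_W$ that contain $\sigma$.
\item Every member of $E(\Delta)$ is an intersection of facets of $\Delta$.
\end{enumerate}
\end{proposition}

\begin{theorem}[Convexity of block-complete codes]\label{thm:convex}
Every block-complete code $C$ is both open and closed convex in dimension $\max\{2,\kappa(C)-1\}$.
\end{theorem}

For a partial converse, call a block $W$ \emph{tight} if every nonempty intersection of two or more distinct facets of $\Delta|_W$ has a link in $\Delta|_W$ with nonzero reduced homology.

\begin{theorem}[Codes with tight blocks]\label{thm:tight}
Suppose that $\emptyset\in C$ and that every block of $\Delta=\Delta(C)$ is tight. The following are equivalent:
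\begin{enumerate}[(1)]
\item $C$ is block-complete,
\item $C$ is open convex,
\item $C$ is closed convex, and
\item $C$ has no local obstruction.
\end{enumerate}
A block $W$ is tight if it has at most three facets, or if no vertex lies in three of its facets, or if $\Delta|_W$ triangulates a closed manifold.
\end{theorem}

These three results are proved in Sections~\ref{sec:combinatorics} and~\ref{sec:geometry}. Together with Example~\ref{ex:2}, they give parts (i), (iii), and (iv) of Theorem~\ref{thm:main2}. The bound $3$ in part~(iv) cannot be raised, since the code of Lienkaemper, Shiu, and Woodstock~\cite{LSW} has four maximal codewords and is closed convex but not open convex (see~\cite[Section~2.3]{CGIK}).

We can now derive the signatures.

\begin{theorem}[Signature of max-intersection-complete codes]\label{thm:mic-signature}
Let $G$ be admissible for $C$. The following are equivalent:
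\begin{enumerate}[(1)]
\item $C$ is max-intersection-complete,
\item $\cl_{[n]}(\sigma)$ meets $\tau$ for every non-monomial $\phi_{\sigma,\tau}\in G$ with $\sigma\in\Delta(C)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1), and let $\phi_{\sigma,\tau}$ be as in (2). By Proposition~\ref{prop:facets}(a), $\cl_{[n]}(\sigma)$ is a codeword containing $\sigma$. Since $\phi_{\sigma,\tau}$ vanishes at this codeword, it meets $\tau$.

Conversely, suppose that an intersection $c$ of facets is not a codeword. Some $\phi_{\sigma,\tau}\in G$ is nonzero at $c$, so $\sigma\subseteq c$ and $\tau\cap c=\emptyset$. Then $\sigma$ is a face, and therefore $\phi_{\sigma,\tau}$ is not a monomial. Proposition~\ref{prop:facets}(a) gives $\cl_{[n]}(\sigma)\subseteq c$, so (2) fails.
\end{proof}

If $\phi_{\sigma,\tau}$ is a non-monomial in $\CF(J_C)$, minimality gives $x_\sigma\notin J_C$, so $\sigma$ is automatically a face. The case $G=\CF(J_C)$ is therefore the characterization in Theorem~\ref{thm:main}.

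\begin{theorem}[Signature of block-complete codes]\label{thm:block-signature}
Let $G$ be admissible for $C$, and let $\Delta=\Delta(C)$. Then $C$ is block-complete if and only if every non-monomial $\phi_{\sigma,\tau}\in G$ with $\sigma\in\Delta$ satisfies both of the following:
\begin{enumerate}[(i)]
\item $\phi_{\sigma,\tau}$ vanishes at every cut face, and
\item for every block $W\supseteq\sigma$, the set $\cl_W(\sigma)$ meets $\tau$ or is a facet of $\Delta|_W$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $C$ be block-complete. Cut faces are codewords, which gives (i). If $\cl_W(\sigma)$ is not a facet of $\Delta|_W$, then it is a block intersection by Proposition~\ref{prop:facets}(a). It is thus a codeword containing $\sigma$, and so it meets $\tau$.

Conversely, suppose that $c\in E(\Delta)\sm C$. As in the previous proof, some non-monomial $\phi_{\sigma,\tau}\in G$ with $\sigma\in\Delta$ is nonzero at $c$. Facets of $\Delta$ are codewords, so $c$ is a cut face or a block intersection. In the first case (i) fails. In the second case, let $W$ be the block in question. Then $\sigma\subseteq\cl_W(\sigma)\subseteq c$, while $c$ is disjoint from $\tau$ and properly contained in a facet of $\Delta|_W$. So (ii) fails.
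\end{proof}

\begin{example}[Example~\ref{ex:2}, continued]
Take $r=3$ and $\phi=x_1(1-x_2)(1-x_3)$. The index $2$ fails the test of Theorem~\ref{thm:main} at $\mu=x_2x_5$, because $x_1x_5\notin I(\Delta(C))$. The index $3$ fails at $\mu=x_3x_6$. So $\phi$ shows that $C$ is not max-intersection-complete. On the other hand, $\phi$ vanishes at the cut faces $12$, $13$, and $23$, and condition (ii) of Theorem~\ref{thm:block-signature} holds because each block has a single facet.
\end{example}

\section{Closures, blocks, and facets}\label{sec:combinatorics}

Here we prove Proposition~\ref{prop:facets} and deduce Theorem~\ref{thm:tight} from Theorem~\ref{thm:convex}.

\subsection{Proof of Proposition~\ref{prop:facets}}
We first record the effect of one splitting.

\begin{lemma}\label{lem:split}
Let $V=A\sqcup S\sqcup B$ be a splitting with sides $V_1=A\cup S$ and $V_2=B\cup S$. Put $\Delta_j=\Delta|_{V_j}$. Then $\Delta=\Delta_1\cup\Delta_2$, and the following hold for $j=1,2$.
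\begin{enumerate}[(a)]
\item Every facet of $\Delta_j$ other than $S$ is a facet of $\Delta$.
\item Every subset of $V$ with no splitting lies in $V_1$ or in $V_2$. Every block of $\Delta_j$ is a block of $\Delta$ or a subset of $S$.
\item Every cut face of $\Delta_j$ is a cut face of $\Delta$.
\item We have $\kappa(\Delta_j)\le\kappa(\Delta)$ and $E(\Delta_j)\subseteq E(\Delta)\cup\{S\}$. If $S$ is not a facet of $\Delta_j$, then $E(\Delta_j)\subseteq E(\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
No face meets both $A$ and $B$, so $\Delta=\Delta_1\cup\Delta_2$. By symmetry, take $j=1$.

(a) A facet of $\Delta_1$ other than $S$ meets $A$. Every face of $\Delta$ containing it therefore lies in $V_1$.

(b) If $W$ meets both $A$ and $B$, then intersecting the splitting with $W$ gives a splitting of $W$. This proves the first claim. A block of $\Delta_1$ that is not a block of $\Delta$ lies in a larger set with no splitting. That set is not contained in $V_1$, so it is contained in $V_2$. Thus the block lies in $V_1\cap V_2=S$.

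(c) Let $T$ be a cut face of $\Delta_1$, witnessed by $u,v\in V_1$. Suppose that a path joins $u$ to $v$ in $\Gamma-T$. Each excursion of the path into $B$ starts and ends in $S\sm T$. As $S$ is a face, the excursion can be replaced by an edge. This gives a path from $u$ to $v$ within $V_1\sm T$, a contradiction.

(d) A block contained in $S$ has one facet and contributes no block intersections. So (d) follows from (a), (b), and (c).
\end{proof}

By Lemma~\ref{lem:split}(b), for each block $W$ there is a chain
\begin{equation}\label{eq:chain}
V=W_0\supsetneq W_1\supsetneq\dots\supsetneq W_s=W\qquad(s\ge0)
\end{equation}
in which $W_{h+1}$ is a side of a splitting of $W_h$. Indeed, keep splitting in any way and passing to a side that contains $W$. The process stops at a set with no splitting, which equals $W$ by maximality.

\begin{proof}[Proof of Proposition~\ref{prop:facets}]
(a) For $i\in\rho$, the monomial $x_\sigma x_\rho/x_i$ lies outside $I(\Delta)$ exactly when $\sigma\cup(\rho\sm\{i\})$ is a face.

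Suppose that a facet $F\supseteq\sigma$ of $\Delta|_W$ omits $i\in W$. Then $F\cup\{i\}$ is a nonface, so it contains some $\rho$ with $x_\rho\in G$. Since $F$ is a face, $i\in\rho\subseteq W$. The set $\sigma\cup(\rho\sm\{i\})$ lies in $F$, and hence $i\notin\cl_W(\sigma)$.

Conversely, let $i\in W\sm\cl_W(\sigma)$. There is a nonface $\rho$ with $i\in\rho\subseteq W$ such that $\sigma\cup(\rho\sm\{i\})$ is a face. Extend this face to a facet of $\Delta|_W$. That facet contains $\sigma$, and it omits $i$ because it cannot contain $\rho$.

(b) Let $S$ be a cut face, witnessed by $u$ and $v$. Choose facets $M\supseteq S\cup\{u\}$ and $M'\supseteq S\cup\{v\}$. The sets $M\sm S$ and $M'\sm S$ lie in different components of $\Gamma-S$, so $M\cap M'=S$.

For block intersections we use the chain~\eqref{eq:chain}. In the notation of Lemma~\ref{lem:split}, it suffices to show that an intersection of two or more distinct facets of $\Delta_1$ is an intersection of two or more distinct facets of $\Delta$. This is immediate from Lemma~\ref{lem:split}(a) unless $S$ is one of the given facets. In that case replace $S$ by a facet $M\supseteq S$ of $\Delta$. Since $S$ is a facet of $\Delta_1$, we have $M\cap V_1=S$. The other given facets lie in $V_1$, so they differ from $M$ and the intersection is unchanged.
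\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}
We need to compare links in a block with links in the whole complex.

\begin{lemma}\label{lem:homology}
Let $W$ be a block and let $\sigma\in\Delta|_W$. For each $q\ge0$, inclusion induces an injection $\widetilde H_q(\lk_{\Delta|_W}\sigma)\to\widetilde H_q(\lk_\Delta\sigma)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:chain}, it is enough to prove this with $\Delta_1$ in place of $\Delta|_W$, in the notation of Lemma~\ref{lem:split}. If $\sigma$ meets $A$, the two links are equal. Otherwise $\sigma\subseteq S$, and $\lk_\Delta\sigma$ is the union of $\lk_{\Delta_1}\sigma$ and $\lk_{\Delta_2}\sigma$. These intersect in the full simplex on $S\sm\sigma$, possibly $\{\emptyset\}$, which has no reduced homology in degrees $q\ge0$. The reduced Mayer--Vietoris sequence gives the injection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
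By Theorem~\ref{thm:convex}, (1) implies (2) and (3), and each of these implies (4). Assume (4). The link of a cut face $S$ is disconnected, because it contains the witnesses $u,v$ and its edges lie in $\Gamma-S$. The link in $\Delta$ of a nonempty block intersection has nonzero reduced homology, by tightness and Lemma~\ref{lem:homology}. So all nonempty cut faces and block intersections are codewords. As $\emptyset\in C$, we obtain (1).

It remains to check the three types of blocks. If an intersection of two facets lies in no third facet, its link consists of two disjoint nonempty simplices. This settles the case in which no vertex lies in three facets (compare~\cite[Proposition~3.5]{ACFIPS}), and in particular the case of at most two facets.

Suppose that $W$ has exactly three facets $F_1,F_2,F_3$. If $F_1\cap F_2\subseteq F_3$, then $(F_1\sm F_3)\sqcup F_3\sqcup(F_2\sm F_3)$ is a splitting of $W$, which is impossible. So no pairwise intersection lies in the third facet, and each has a disconnected link. The link of $F_1\cap F_2\cap F_3$ has three facets that meet pairwise but have no common vertex. It is therefore homotopy equivalent to a circle.

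Finally, in a triangulated closed manifold, the link of a nonempty face that is not a facet has the homology of a sphere of dimension at least $0$.
\end{proof}

\section{Blocks and convex realizations}\label{sec:geometry}

This section proves Theorem~\ref{thm:convex}. We treat the open and closed cases together. Fix $d\ge2$. In the open case, $X$ is the open unit ball of $\bbR^d$ and all $U_i\subseteq X$ are open and convex. In the closed case, $X$ is the closed unit ball and all $U_i\subseteq X$ are closed and convex.

A \emph{cap} is a set $\{p\in X\mid\langle p,v\rangle>t\}$ with $|v|=1$ and $-1<t<1$. It has \emph{type} $\sigma$ if $c(p)=\sigma$ at all of its points. A realization is \emph{capped} if there is a cap of type $M$ for every maximal codeword $M$. We use two facts about caps.

First, every open subset of $\bbR^d$ that meets the unit sphere contains the closure of a cap. Since $d\ge2$, every cap therefore contains the closures in $X$ of two caps, and these closures can be taken disjoint.

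Second, any cap can be carried to any other by a homeomorphism of $X$ that preserves convex sets and caps. For $-1<a<1$, write $p=(p_1,p')\in\bbR\times\bbR^{d-1}$ and consider the projective map
\[
g_a(p)=\frac{\bigl(p_1+a,\ \sqrt{1-a^2}\,p'\bigr)}{1+ap_1},
\]
a translation in the Klein model of hyperbolic space. It satisfies
\[
1-|g_a(p)|^2=\frac{(1-a^2)(1-|p|^2)}{(1+ap_1)^2}
\]
and has inverse $g_{-a}$, so it is a homeomorphism of $X$. Its denominator is positive on $X$, so it preserves segments and caps. It sends the cap $\{p_1>t\}$ to $\{p_1>(t+a)/(1+at)\}$, and this threshold takes every value in $(-1,1)$ as $a$ varies. Composing with rotations proves the claim.

The next two lemmas are versions of~\cite[Lemma~3.1 and Proposition~4.3]{CGIK}. We include proofs because we need to keep track of caps.

\begin{lemma}\label{lem:add}
If a code $D$ has a capped realization and $\sigma\in\Delta(D)$, then $D\cup\{\sigma\}$ has a capped realization with a cap of type $\sigma$.
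\end{lemma}

\begin{proof}
Choose a maximal codeword $M\supseteq\sigma$. Choose caps $K,K'$ whose closures in $X$ are disjoint and lie in a cap of type $M$. From each $U_i$ with $i\in M\sm\sigma$, remove the closure of $K$ in the open case, and $K$ itself in the closed case. This intersects $U_i$ with an open or closed half-space, respectively. The codeword changes from $M$ to $\sigma$ on the removed set and is unchanged elsewhere. In particular, $K'$ still has type $M$, and the caps of the other maximal codewords are unaffected.
\end{proof}

\begin{lemma}\label{lem:base}
Let $\Delta$ have facets $M_1,\dots,M_k$, where $k\le d+1$. There is a code with a capped realization that contains $M_1,\dots,M_k$ and consists of intersections of these facets.
\end{lemma}

\begin{proof}
If $k=1$, take $U_i=X$ for $i\in M_1$ and $U_i=\emptyset$ otherwise. For $k\ge2$, let $v_1,\dots,v_k$ be unit vectors forming a regular simplex centered at the origin. Put $\lambda_a(p)=\langle p,v_a\rangle+1/k$, so that $\sum_a\lambda_a=1$. In the open case, set
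\[
U_i=\{p\in X\mid\lambda_a(p)<0\text{ for all $a$ with }i\notin M_a\}.
\]
In the closed case, use $\lambda_a(p)\le0$ instead. Then $c(p)$ is the intersection of those $M_a$ with $\lambda_a(p)\ge0$ in the open case, or with $\lambda_a(p)>0$ in the closed case. There is always at least one such $a$. We have $\lambda_a(v_a)>0$, and $\lambda_b(v_a)=\frac1k-\frac1{k-1}<0$ for $b\ne a$. So a small cap at $v_a$ has type $M_a$.
\end{proof}

We now glue realizations. As in the connected sum of polytopes, a projective map puts the two pieces in position.

\begin{lemma}[Gluing]\label{lem:glue}
Let $D_1,D_2$ be codes with capped realizations in $X$, and let $V_j$ be the union of the codewords of $D_j$. Suppose that $S=V_1\cap V_2$ is a face of both $\Delta(D_1)$ and $\Delta(D_2)$. Then $D_1\cup D_2\cup\{S\}$ has a capped realization in $X$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:add}, we may assume that $S\in D_j$ and that $D_j$ has a capped realization $(U_i^j)_i$ with a cap $K_j$ of type $S$. Moving the two realizations separately, we may also assume that
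\[
K_1=\{p\in X\mid p_1>-\tfrac12\},\qquad K_2=\{p\in X\mid p_1<\tfrac12\}.
\]
Thus $K_1\cup K_2=X$. Define
\[
U_i=\begin{cases}
U_i^1\cap U_i^2&\text{if }i\in S,\\
U_i^1&\text{if }i\in V_1\sm S,\\
U_i^2&\text{if }i\in V_2\sm S,
\end{cases}
\]
and let all other $U_i$ be empty. These sets are convex, and they are open or closed as required.

Let $c_1,c_2,c$ be the three codeword maps. A point of $K_1$ lies in $U_i^1$ exactly when $i\in S$, so $c=c_2$ on $K_1$. Likewise $c=c_1$ on $K_2$. Hence every value of $c$ belongs to $D_1\cup D_2$.

If $\omega\in D_1\sm\{S\}$, then $c_1^{-1}(\omega)$ avoids $K_1$ and so lies in $K_2$. Therefore $\omega$ still occurs, and any cap of type $\omega$ keeps its type. The same holds for $D_2$. Finally, $c=S$ on $K_1\cap K_2$, which contains a cap because $d\ge2$. So the new sets realize $D_1\cup D_2$. Each maximal codeword of this union is maximal in $D_1$ or in $D_2$, so the realization is capped.
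\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
We prove the following claim by induction on $|V|$.
\begin{quote}
If $\kappa(\Delta)\le d+1$, then some code $D\subseteq E(\Delta)$ that contains all facets of $\Delta$ has a capped realization.
\end{quote}
The theorem follows by taking $\Delta=\Delta(C)$ and $d=\max\{2,\kappa(C)-1\}$, and then adding the codewords of $C\sm D$ one at a time with Lemma~\ref{lem:add}.

If $V$ has no splitting, then it is the only block. So $\Delta$ has $\kappa(\Delta)$ facets, all their intersections lie in $E(\Delta)$, and Lemma~\ref{lem:base} applies.

Otherwise, take a splitting $V=A\sqcup S\sqcup B$ and use the notation of Lemma~\ref{lem:split}. By induction and Lemma~\ref{lem:split}(d), there are codes
\[
D_j\subseteq E(\Delta_j)\subseteq E(\Delta)\cup\{S\}\qquad(j=1,2)
\]
with capped realizations, such that $D_j$ contains the facets of $\Delta_j$. Every facet of $\Delta$ belongs to $D_1\cup D_2$. If $S\in E(\Delta)$, then $D=D_1\cup D_2\cup\{S\}$ works, by Lemma~\ref{lem:glue}.

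Suppose that $S\notin E(\Delta)$. Then $S$ is not a facet of $\Delta$, so by symmetry we may assume that $S\cup\{v\}\in\Delta$ for some $v\in B$. As $S$ is not a cut face, there is no such vertex in $A$. Thus $S$ is a facet of $\Delta_1$ but not of $\Delta_2$, and Lemma~\ref{lem:split}(d) gives $D_2\subseteq E(\Delta)$.

Choose a facet $M\supsetneq S$ of $\Delta_2$. In the realization of $D_1$, the convex set $Y=X\cap\bigcap_{i\in S}U_i$ is exactly the set of points with codeword $S$, because $S$ is maximal in $D_1$. Setting $U_i=Y$ for $i\in M\sm S$ gives a capped realization of
\[
D_1'=(D_1\sm\{S\})\cup\{M\}.
\]
The union of the codewords of $D_1'$ is $A\cup M$, which meets $V_2$ in $M$. Since $M\in D_1'\cap D_2$, Lemma~\ref{lem:glue} gives a capped realization of $D=(D_1\sm\{S\})\cup D_2$. This code lies in $E(\Delta)$ and contains every facet of $\Delta$.
\end{proof}

\section{Computational considerations}\label{sec:computation}

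We finish by proving the running times in Theorems~\ref{thm:main} and~\ref{thm:main2}, and then consider other forms of input. Subsets of $[n]$ are stored as vectors of length $n$.

We use one known graph algorithm. A \emph{clique minimal separator} of a connected graph is a clique that is minimal under inclusion among the vertex sets separating some fixed pair of vertices. All clique minimal separators of a connected graph can be listed in time polynomial in the number of vertices~\cite{BPS,Leimer}.

\begin{proposition}\label{prop:time}
Given an admissible set $G$ for $C$ with $N$ elements, one can decide max-intersection-completeness in time $O(nN^3)$, and block-completeness in time polynomial in $n$ and $N$.
\end{proposition}

\begin{proof}
Let $\mathcal N=\{\rho\mid x_\rho\in G\}$. A set is a face exactly when it contains no member of $\mathcal N$, which takes time $O(nN)$ to check.

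Let $\sigma$ be a face and let $i\in\rho\in\mathcal N$. The set $\sigma\cup(\rho\sm\{i\})$ is a face if and only if $i\notin\sigma$ and $i$ lies in every $\rho'\in\mathcal N$ contained in $\sigma\cup\rho$. As $\rho$ is one of these sets $\rho'$, we get
\begin{equation}\label{eq:closure}
\cl_W(\sigma)=W\sm\bigcup_{\substack{\rho\in\mathcal N\\ \rho\subseteq W}}\ \bigcap_{\substack{\rho'\in\mathcal N\\ \rho'\subseteq\sigma\cup\rho}}(\rho'\sm\sigma).
\end{equation}
This can be evaluated in time $O(nN^2)$. Theorem~\ref{thm:mic-signature} requires at most $N$ evaluations, which proves the first assertion.

For the second, compute $V$ and $\Gamma$ by face tests. If $u$ and $v$ witness that $S$ is a cut face, then $S$ is exactly their set of common neighbors. Indeed, each vertex of $S$ is adjacent to both, and a common neighbor outside $S$ would connect them. So the cut faces can be found by testing at most $\binom n2$ candidates.

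Next we find a splitting of a set $W\subseteq V$, if it has one. If $\Gamma|_W$ is disconnected, use $S=\emptyset$. Otherwise, the face $S$ in any splitting contains a minimal set separating a vertex of $A$ from a vertex of $B$, and this subset is again a face. Conversely, any separating face gives a splitting. It thus suffices to list the clique minimal separators of $\Gamma|_W$ and test whether one is a face.

Starting with $V$, split recursively on both sides for as long as possible. By the argument for~\eqref{eq:chain}, the blocks are the maximal sets among those at which the recursion stops. Let $e(W)$ count the nonadjacent pairs of vertices in $W$. The sides $W',W''$ of a splitting overlap in a clique, and $A\times B$ is nonempty, so
\[
e(W)\ge e(W')+e(W'')+1.
\]
Hence the recursion performs at most $\binom n2$ splittings.

With the blocks and cut faces listed, we check Theorem~\ref{thm:block-signature} using~\eqref{eq:closure}. Whether $\cl_W(\sigma)$ is a facet of $\Delta|_W$ is decided by at most $n$ face tests.
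\end{proof}

\begin{remark}
Avoiding the associated primes can save an exponential factor. For $n=2r+1$, the code with canonical form
\[
\{x_1x_2,\ x_3x_4,\ \dots,\ x_{2r-1}x_{2r},\ x_1(1-x_n)\}
\]
has $N=r+1$, while $I(\Delta(C))$ has $2^r$ associated primes. On the other hand, Proposition~\ref{prop:time} does not speed up the computation of $\CF(J_C)$ from other descriptions of the code.
\end{remark}

The last result shows that, unless $\mathrm P=\mathrm{NP}$, the admissible set cannot be replaced by either of two other standard descriptions of $J_C$. Write $[c,e]=\{\omega\mid c\subseteq\omega\subseteq e\}$. The minimal primes of $J_C$ are the ideals $\langle x_i\mid i\notin e\rangle+\langle1-x_j\mid j\in c\rangle$, where $[c,e]$ ranges over the maximal intervals contained in $C$~\cite{neuralring}. Listing them is equivalent to listing the facets of the factor complex of $C$~\cite[Theorem~3.3]{RMS}.

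\begin{proposition}\label{prop:hard}
Let $\mathfrak C$ be a family of codes that contains all max-intersection-complete codes and no code with a local obstruction, for instance the max-intersection-complete or the block-complete codes. Deciding whether $C\in\mathfrak C$ is coNP-hard when the input is
\begin{enumerate}[(a)]
\item an arbitrary list of pseudomonomials generating $J_C$, or
\item the list of minimal primes of $J_C$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\psi$ be a formula in conjunctive normal form on variables $1,\dots,r$, with no tautological clause. Add neurons $w,a,b$, and set
\[
C=\{\emptyset\}\cup\bigl\{Z\cup\{w,a\},\ Z\cup\{w,b\}\bigm|Z\subseteq[r]\text{ satisfies }\psi\bigr\}.
\]
For a clause $Q$, let $\phi_Q$ be the pseudomonomial that is nonzero exactly where $Q$ is false. Then $C$ is the zero set of
\[
x_i(1-x_w)\ \ (i\ne w),\qquad x_ax_b,\qquad x_w(1-x_a)(1-x_b),\qquad x_w\phi_Q\ \ (Q\text{ a clause}).
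\]
These generate $J_C$, because every pseudomonomial is the sum of the polynomials $\phi_{c,[n]\sm c}$ that it divides.

If $\psi$ is unsatisfiable, then $C=\{\emptyset\}$ is max-intersection-complete. Otherwise, take a maximal satisfying set $Z$. The face $Z\cup\{w\}$ is not a codeword, and its link consists of two isolated points. So $C\in\mathfrak C$ if and only if $\psi$ is unsatisfiable.

(b) Let $\psi$ be a formula in disjunctive normal form on $r\ge2$ variables. Let $\Lambda$ be the set of $2r$ literals, and regard each term $t$ as a subset of $\Lambda$. The neurons are the literals together with one neuron $w_t$ for each term. For $L\subseteq\Lambda$, put
\[
c_L=L\cup\{w_t\mid t\subseteq L\},
\]
so that $c_L\cap c_{L'}=c_{L\cap L'}$. Let $\Delta$ have facets $M_\ell=c_{\Lambda\sm\{\ell\}}$ for $\ell\in\Lambda$. An \emph{assignment} is a subset of $\Lambda$ with exactly one literal from each complementary pair. Let $C$ consist of the faces of $\Delta$ that are not assignments. Since $r\ge2$, no facet is an assignment, and so $\Delta(C)=\Delta$.

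An interval $[c,e]$ with $c\subseteq e$ contains no assignment exactly when $c$ contains some $w_t$, or $c$ contains a complementary pair, or $e$ is disjoint from a complementary pair. So the maximal intervals of $C$ are the maximal members among the nonempty intervals
\[
[\{w_t\},M_\ell],\qquad[P,M_\ell],\qquad[\emptyset,M_\ell\sm P],
\]
where $P$ ranges over complementary pairs. Thus the minimal primes of $J_C$ can be listed in polynomial time.

The intersections of facets are the sets $c_L$ with $L\ne\Lambda$. Such a set is missing from $C$ exactly when $L$ is an assignment that contains no term. If $\psi$ is a tautology, then $C$ is therefore max-intersection-complete.

Otherwise, let $L$ be a falsifying assignment, so that $c_L=L\notin C$. The link of $L$ has the $r$ facets $M_\ell\sm L$ with $\ell\in\Lambda\sm L$. They have no common vertex, but any $r-1$ of them share the remaining literal. By the nerve lemma, the link is homotopy equivalent to a sphere of dimension $r-2$, so $L$ is a local obstruction. Hence $C\in\mathfrak C$ if and only if $\psi$ is a tautology.
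\end{proof}

\end{document}
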